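# Avoidable and unavoidable cliffs in RNN training

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) acquire long-term memory through bifurcations, which are blamed for loss jumps and exploding gradients. We ask whether some route through parameter space avoids these effects. Call a parameter a *cliff* if the trajectories are unbounded or depend discontinuously on it in the long run, or if the backpropagated errors are not uniformly summable. Call a path *safe* if it has a neighborhood without cliffs. We determine which finite-state tasks admit a safe path from a contractive initialization to a solution. For smooth RNNs these are exactly the tasks with finite memory. For ReLU-based piecewise-linear RNNs, if the path must stay safe when unused units are appended, they are exactly the tasks that retain information forever only across eventually periodic inputs. Thus sufficiently wide ReLU networks can acquire a flip-flop, a clock, or finitely many cue-selected cycles with gradients bounded uniformly in the sequence length. For parity and for recall across random distractors, no safe path exists at any width, even without the condition on unused units. The safe paths are constructed explicitly; we do not show that gradient descent finds them.

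## 1 Introduction

A contractive RNN forgets its inputs exponentially fast. An RNN that stores a cue indefinitely, or generates a rhythm, has qualitatively different dynamics, so training must take it through bifurcations. Doya [5] observed that these can defeat gradient descent, and Pascanu et al. [16] connected them to steep walls in the loss. Eisenmann, Monfared, Göring and Durstewitz [8] studied the matter for piecewise-linear RNNs (PLRNNs). They related particular bifurcations to the behavior of gradients, matched bifurcation curves to loss jumps numerically, and proposed amending training so as to avoid the harmful ones.

Such analyses describe what happens at a given bifurcation. They leave open whether harmful bifurcations can be bypassed. A wide network has many directions in which to make a detour, and a ReLU network has border-collision bifurcations (BCBs), which have no smooth counterpart. The question is global: do the bad parameters separate the initialization from every solution?

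We show that the answer depends on which inputs the memory has to survive.

| Memory must survive | Examples | Safe path, smooth RNN | Safe path, PLRNN |
|---|---|---|---|
| boundedly many steps | fixed delays | yes | yes |
| forever, but only eventually periodic inputs | flip-flop, clocks, cue-selected cycles | no | yes |
| some input that is not eventually periodic | parity, recall across distractors | no | no |

In the last column the path must stay safe when unused units are appended. The two examples in the last row do not need this condition.

There are three main results. Theorem 1 is a conservation law: a PLRNN of any width that starts contractive and moves along a safe path still forgets across almost every random input. Theorem 2 constructs a path with uniformly bounded gradients for every task in the middle row. All bifurcations needed for such a task can therefore take place without a loss jump. Theorem 3 establishes the full classification.

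## 2 Related Work

**Bifurcations and gradients in RNN training.** Bengio et al. [1] showed that robust storage in an attractor makes gradients vanish. Stable RNNs are essentially feedforward [13], and the attractor type governs gradient growth and the smoothness of the loss [12, 18]. Sensitivity to parameters can diverge even when no single Jacobian product explodes [22]. These results concern individual networks. Recent work examines learning near particular bifurcations [4, 10], and [9] stresses that bifurcations both destabilize training and create useful attractors. Our Proposition 1, for smooth networks, formalizes the usual intuition behind this literature. To our knowledge, neither the failure of that intuition for ReLU networks nor the extent of the failure has been established before.

**Border collisions, delayed neurons and automata.** A BCB can create cycles of high period [15] and several attractors at once [7]. A stable fixed point on a border gives rise to a small attracting set [19]. We use this mechanism, but must also keep every driven trajectory stable under perturbations of all weights. Our construction borrows the single neuron with delayed feedback from [2, 3] and the threshold implementation of Boolean logic from [14]. Automata with finite memory are the definite automata of [17]. The disjoint-cycle argument in Lemma 2 is the standard one for regular languages of polynomial density [21].

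## 3 Theoretical analysis

### 3.1 Cliffs in RNN parameter space

Let $s_1,s_2,\dots$ be letters from a finite alphabet. An RNN is a recursion $z_t=F_\theta(z_{t-1},s_t)$ in $\mathbb R^M$ with $z_0=0$. It is *smooth* if $F$ is $C^1$ in $(\theta,z)$, as for tanh networks, GRUs and LSTMs. The PLRNN [6] is

$$z_t=Az_{t-1}+W\phi(z_{t-1})+h_{s_t},\qquad \phi(z)=\max(z,0). \tag{1}$$

Here $A$ is diagonal, and $h_\sigma$ combines the bias with the input weights of the letter $\sigma$. We allow $W$ to have diagonal entries, as in the two-dimensional examples of [8]. We use the maximum norm and its operator norm. A PLRNN is *contractive* if $\|A\|+\|W\|<1$. A smooth RNN is contractive if every $F_\theta(\cdot,\sigma)$ is a contraction.

Write $\Phi(T,t)=\partial z_T/\partial z_t=J_{T-1}\cdots J_t$. For (1), $J_t=A+WD_t$, where the diagonal matrix $D_t$ indicates the positive coordinates of $z_t$. Given a set $\mathcal S$ of infinite input sequences, define the *gain*

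$$\Gamma(\theta)=\sup_{s\in\mathcal S}\ \sup_T\ \sum_{t=1}^T\|\Phi(T,t)\|.$$

It measures the total error signal that backpropagation through time can accumulate. The trajectories *jump* at $\theta$ if

$$\limsup_{\theta'\to\theta}\ \sup_{s\in\mathcal S}\ \sup_T\|z_T(\theta')-z_T(\theta)\|>0.$$

**Definition.** A parameter $\theta$ is a *cliff* for $\mathcal S$ if the trajectories jump at $\theta$, are not uniformly bounded, or have $\Gamma(\theta)=\infty$. A *training path* is a continuous curve $[0,1]\ni\tau\mapsto\theta(\tau)$. It is *safe* if some neighborhood of it contains no cliff. Unless stated otherwise, $\mathcal S$ consists of all sequences.

The polygon through finitely many iterates of any optimizer is a training path. Requiring a neighborhood excludes routes that work only through exact relations among the weights. The next lemma connects cliffs to gradients.

**Lemma 1.**

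(a) *If $\Gamma(\theta)\le K$, then $\|\Phi(T,t)\|\le K^2/(T-t+1)$. Hence $\Phi$ decays exponentially, with constants depending only on $K$.*

(b) *If the gain of a PLRNN is bounded on an open ball, then the maps $\theta\mapsto z_T$ are bounded and Lipschitz there, uniformly in $T$ and $s\in\mathcal S$. In particular, the ball contains no cliff.*

(c) *Add noise $\rho\xi_t$ to (1), with independent standard Gaussian $\xi_t$. On every neighborhood of a cliff, the backpropagated derivative $\partial z_T/\partial(\theta,\rho)$ at $\rho=0$ is unbounded in mean square as $T$, $s$ and the parameter vary.*

*Proof.* See Appx. A.1.

### 3.2 Memory that cannot be acquired safely

Fix finite cue words $u,v$ and an infinite continuation $w$. Let $z_t$ and $z'_t$ be the states after $uw_1\cdots w_t$ and $vw_1\cdots w_t$. Put

$$\Delta_t=z'_t-z_t,\qquad g(\theta)=\limsup_{t\to\infty}\|\Delta_t\|.$$

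The network forgets the cue when $g(\theta)=0$. Every contractive network does so.

**Proposition 1.** *For a smooth RNN, consider a training path containing no cliff for $\{uw,vw\}$. If $g$ vanishes at one point of the path, it vanishes on the whole path.*

*Proof.* See Appx. A.2.

This is false for PLRNNs, as Theorem 2 will show. Two nearby trajectories can each be exponentially stable, yet stay apart because they pass on different sides of a ReLU border. For sufficiently varied inputs, however, no such separation can arise along a safe path.

**Theorem 1.** *Suppose that $w$ contains every finite word over two fixed distinct letters. Consider PLRNNs of any width, possibly with some entries of $A$ and $W$ fixed at zero. Let $O$ be a connected open set of parameters that contains a contractive network and no cliff for $\{uw,vw\}$. Then $g=0$ throughout $O$.*

*Proof.* See Appx. A.3.

The hypothesis holds almost surely if $w$ is i.i.d. with at least two possible letters. Every path from a contractive network to one that remembers the cue then passes arbitrarily close to cliffs. Two training sequences suffice for this, and the same two work for all widths and paths.

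The proof counts algebraic relations. The boundary between forgetting and remembering must contain a point whose coordinates satisfy at most one independent polynomial relation. At that point, each of three input patterns would have to produce an orbit that hits ReLU borders exactly and thereby escapes contraction. We show that one relation cannot achieve this.

## 4 Training paths with bounded gradients

### 4.1 Tasks with periodic memory

A task is a deterministic finite automaton with state set $Q$ and initial state $q_0$, all of whose states are reachable. Write $q\cdot u$ for the state reached from $q$ on the word $u$, and $z_u$ for the network state after $u$. The network *tracks* the automaton if

$$\inf\{\|z_u-z_v\|:\ q_0\cdot u\ne q_0\cdot v\}>0.$$

Equivalently, a Lipschitz readout returns the automaton's state on inputs of every length.

An infinite word *keeps $q$ and $q'$ apart* if $q\cdot u\ne q'\cdot u$ for all its prefixes $u$. The automaton has *finite memory* if no infinite word keeps two states apart. It has *periodic memory* if every such word is eventually periodic.

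A flip-flop with letters set, reset and hold has periodic memory. So does a modular clock, or a generator in which each cue restarts one of finitely many periodic patterns. Parity does not.

To *widen* a PLRNN is to append units whose parameters are all zero. A path is *safe under widening* if it is safe after any number of units has been appended. The weights of these units are then among those that may be perturbed.

**Theorem 2.** *For every automaton with periodic memory there is an $M_0$ with the following property. Every contractive PLRNN of width $M\ge M_0$ is joined to a PLRNN that tracks the automaton by a piecewise-linear path, on a neighborhood of which $\Gamma$ is bounded. The same path has such a neighborhood after any widening.*

*Proof.* See Appx. A.4.

Consider any loss that is an average over time of uniformly Lipschitz functions of the state. By Lemma 1(b), its gradient is bounded near the path independently of the sequence length. Its upper limit for infinite length is locally Lipschitz there, so it has no jump.

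### 4.2 A harmless border collision

The construction repeatedly uses one unit with delayed feedback,

$$x_t=\phi\Big(\mu+e_t+\sum_j c_jx_{t-j}\Big). \tag{2}$$

Each automaton state $q$ is assigned a lag $k_q$ of weight $1/2$. Almost all other lags inhibit. A control signal $e_t$ starts a train of pulses with spacing $k_q$, whose heights follow $p\mapsto\phi(\mu+p/2)$. For $\mu<0$ the train dies out. For $\mu>0$ it persists with height $2\mu$, and its spacing stores $q$.

The attractors thus grow linearly out of a BCB at $\mu=0$. Each trajectory already has the right spacing before the bifurcation, so it never has to choose between them. Perturbing the weights adds a small drive to (2). Under periodic input this drive converges to a single constant at the times when the unit may fire, and merely shifts $\mu$. Under random input it keeps fluctuating, in agreement with Theorem 1.

## 5 Which tasks admit a safe path

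### 5.1 Classification

**Theorem 3.** *Fix an automaton, and consider training paths from a contractive network to one that tracks it.*

(i) *Some smooth RNN has a safe path if and only if the automaton has finite memory.*

(ii) *Some PLRNN has a path that is safe under widening if and only if the automaton has periodic memory.*

(iii) *If two states are kept apart by every infinite word over two fixed distinct letters, then no PLRNN has a safe path, even without widening.*

*Proof.* See Appx. A.5.

Part (iii) covers parity and every permutation automaton with at least two states and two letters. It also covers a flip-flop with two different hold symbols, and the multi-bit flip-flop of [20], where commands for one bit act as distractors for the others. A ReLU network can therefore acquire one flip-flop safely, but not two independently controlled ones.

### 5.2 Implications for training algorithms

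The look-ahead strategy proposed in [8] probes parameter space and takes large steps between dynamical regimes. For the tasks in (iii), our results support such steps: no change of loss, optimizer or width produces a continuous route that stays away from cliffs. One must cope with them, step over them, initialize beyond them, or change the dynamics used for backpropagation, as generalized teacher forcing does [11]. For tasks with periodic memory, in contrast, loss jumps in a sufficiently wide PLRNN are a consequence of the route taken.

## 6 Discussion

The need to bifurcate does not by itself force loss jumps or exploding gradients. ReLU networks can become multistable and oscillatory with bounded gradients throughout. The obstruction is memory that must survive aperiodic input.

The results have several limits. The safe paths use very wide networks with self-connections, and we make no claim that an optimizer follows them. Their stability concerns the states reached from $z_0=0$, under all inputs. The impossibility results concern unbounded sequence lengths and give no rate at finite length. For PLRNNs they yield a jump or an infinite gain. In the second case the gradient with respect to the noise amplitude diverges, but we have not excluded cancellations in the gradient with respect to the weights. Finally, we do not know whether widening can be omitted from Theorem 3(ii) for every automaton.

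## References

[1] Y. Bengio, P. Simard, P. Frasconi. Learning long-term dependencies with gradient descent is difficult. *IEEE Trans. Neural Networks* 5, 1994.

[2] E. Caianiello. Outline of a theory of thought-processes and thinking machines. *J. Theor. Biol.* 1, 1961.

[3] M. Cosnard, M. Tchuente, G. Tindo. Sequences generated by neuronal automata with memory. *Complex Systems* 6, 1992.

[4] F. Dinc et al. A ghost mechanism: An analytical model of abrupt learning in recurrent networks. arXiv:2501.02378.

[5] K. Doya. Bifurcations in the learning of recurrent neural networks. *ISCAS*, 1992.

[6] D. Durstewitz. A state space approach for piecewise-linear recurrent neural networks for identifying computational dynamics from neural measurements. *PLoS Comput. Biol.* 13, 2017.

[7] M. Dutta, H. Nusse, E. Ott, J. Yorke, G. Yuan. Multiple attractor bifurcations: A source of unpredictability in piecewise smooth systems. *Phys. Rev. Lett.* 83, 1999.

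[8] L. Eisenmann, Z. Monfared, N. Göring, D. Durstewitz. Bifurcations and loss jumps in RNN training. *NeurIPS*, 2023.

[9] U. Haputhanthri et al. Understanding and controlling the geometry of memory organization in RNNs. arXiv:2502.07256.

[10] J. Hazelden, E. Shea-Brown. Center-manifold reduction of learning at bifurcations. arXiv:2605.12763.

[11] F. Hess, Z. Monfared, M. Brenner, D. Durstewitz. Generalized teacher forcing for learning chaotic dynamics. *ICML*, 2023.

[12] J. Mikhaeil, Z. Monfared, D. Durstewitz. On the difficulty of learning chaotic dynamics with RNNs. *NeurIPS*, 2022.

[13] J. Miller, M. Hardt. Stable recurrent models. *ICLR*, 2019.

[14] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[15] H. Nusse, J. Yorke. Border-collision bifurcations including "period two to period three" for piecewise smooth systems. *Physica D* 57, 1992.

[16] R. Pascanu, T. Mikolov, Y. Bengio. On the difficulty of training recurrent neural networks. *ICML*, 2013.

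[17] M. Perles, M. Rabin, E. Shamir. The theory of definite automata. *IEEE Trans. Electronic Computers* 12, 1963.

[18] A. Ribeiro, K. Tiels, L. Aguirre, T. Schön. Beyond exploding and vanishing gradients: analysing RNN training using attractors and smoothness. *AISTATS*, 2020.

[19] D. Simpson. Chaotic attractors from border-collision bifurcations: stable border fixed points and determinant-based Lyapunov exponent bounds. arXiv:1911.04578.

[20] D. Sussillo, O. Barak. Opening the black box: low-dimensional dynamics in high-dimensional recurrent neural networks. *Neural Computation* 25, 2013.

[21] A. Szilard, S. Yu, K. Zhang, J. Shallit. Characterizing regular languages with polynomial densities. *MFCS*, 1992.

[22] N. Zucchet, A. Orvieto. Recurrent neural networks: vanishing and exploding gradients are not the end of the story. *NeurIPS*, 2024.

## A Appendix: proofs of theorems

We repeatedly use that $\phi(z')-\phi(z)=S(z'-z)$ for a diagonal *secant matrix* $S$ with entries in $[0,1]$. Its entry is $1$ where both coordinates are positive and $0$ where both are negative.

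### A.1 Proof of Lemma 1

(a) For $t\le r\le T$ we have $\|\Phi(T,t)\|\le K\|\Phi(T,r)\|$. Summing over $r$ gives the bound. Products of at least $2K^2$ factors therefore have norm at most $1/2$.

(b) The identity $z_T=\sum_t\Phi(T,t)h_{s_t}$ bounds the states. Each $z_T$ is continuous and piecewise polynomial in $\theta$. Almost everywhere its derivative is $\sum_t\Phi(T,t)\,\partial_\theta F_\theta(z_{t-1},s_t)$, which is uniformly bounded.

(c) If the trajectories jump, their derivatives in $\theta$ cannot be uniformly bounded nearby. Otherwise $\Gamma(\theta)=\infty$, since finite gain bounds the states. The mean square of $\partial z_T/\partial\rho=\sum_t\Phi(T,t)\xi_t$ is comparable to $\sum_t\|\Phi(T,t)\|^2$. If this were uniformly bounded, the argument of (a) applied to squared norms would give exponential decay, and hence $\Gamma(\theta)<\infty$. ∎

### A.2 Proof of Proposition 1

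There are no jumps, so $g$ is continuous along the path and its zero set is closed. Suppose $g(\theta^*)=0$, and choose $n\ge4\Gamma(\theta^*)^2$. For $\theta$ close enough to $\theta^*$, both trajectories at $\theta$ eventually lie in any prescribed tube around the bounded trajectory $z_t(\theta^*)$.

We have $\Delta_{t+1}=\hat J_t\Delta_t$, where $\hat J_t$ is the Jacobian averaged over the segment between the two states. By uniform continuity, $\hat J_t$ is uniformly close to $J_t(\theta^*)$ for large $t$. By Lemma 1(a), products of $n$ consecutive $\hat J_t$ then have norm at most $1/2$. Hence $g(\theta)=0$, and the zero set is also open. ∎

### A.3 Proof of Theorem 1

We prove a more general statement, which is also needed for Theorem 3. Replace $h_{s_t}$ in (1) by $Hf_t$. Here $H$ is a free matrix, and $f_t$ is a given vector of $\{0,1\}$-valued features that includes the indicators of all letters. Assume the features of the two sequences agree from some time on.

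**Proposition 2.** *Suppose there are feature coordinates $f^0,f^1,f^2$ for which the common tail contains arbitrarily long, arbitrarily late stretches of each of these patterns:*

- *(I) $f^0\equiv1$ and $f^1\equiv0$;*
- *(II) $f^0\equiv0$ and $f^1\equiv1$;*
- *(III$_N$) $f^2=1$ at exactly every $N$-th step, for each of infinitely many $N$.*

*Then $g=0$ on every connected open set $O$ that contains a contractive network and no cliff.*

Theorem 1 follows by taking $f^0$ and $f^1=f^2$ to be the indicators of the two letters.

*Proof.* Call a tuple *generic* if its free entries are algebraically independent over $\mathbb Q$.

**Step 1: critical orbits.** Suppose $\theta_k\to\theta\in O$ and $t_k\to\infty$, and suppose the differences at $\theta_k$ satisfy

$$0<\|\Delta_{t_k}\|\to0,\qquad \|\Delta_{t_k+n}\|\ge\tfrac12\|\Delta_{t_k}\|\quad(0\le n\le k). \tag{3}$$

Pass to a diagonal subsequence along which the following converge for every $n\ge0$: the state, activation matrix and features at time $t_k+n$ and parameter $\theta$; and the secant matrix and $\Delta_{t_k+n}/\|\Delta_{t_k}\|$ at $\theta_k$. Call the limits $y_n,D_n,f_n,S_n,\delta_n$. Then

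$$y_{n+1}=(A+WD_n)y_n+Hf_{n+1},\qquad \delta_{n+1}=(A+WS_n)\delta_n,\qquad\|\delta_n\|\ge\tfrac12. \tag{4}$$

Call this a *critical orbit*, and call $(n,i)$ a *hit* if $y_{n,i}=0$. There is no jump at $\theta$, so both trajectories at $\theta_k$ converge to $y_n$ at time $t_k+n$. Hence $S_n$ and $D_n$ can differ only at hits.

Products $\Phi$ of consecutive matrices $A+WD_n$ inherit the bound in Lemma 1(a), with $K=\Gamma(\theta)$. A critical orbit therefore has infinitely many hits, since otherwise $\delta_n\to0$.

**Step 2: transporting hits.** Let $\mathbb K=\mathbb Q(A,W)$. Suppose $H'$ has entries in $\mathbb K$ and satisfies every homogeneous $\mathbb K$-linear relation satisfied by the entries of $H$. Then there is a $\mathbb K$-linear map, from the span of the entries of $H$ and $y_0$ to $\mathbb K$, that sends $H$ to $H'$. Applying it to (4) gives vectors $y'_n\in\mathbb K^M$ with

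$$y'_{n+1}=(A+WD_n)y'_n+H'f_{n+1},\qquad y'_{n,i}=0\ \text{ at every hit}. \tag{5}$$

*Claim.* If $(A,W)$ is generic, no such $H'$ has $H'f_n=\mathbf 1$ for all $n$.

Indeed, there is a field embedding $\iota:\mathbb K\to\mathbb R$ that sends $(A,W)$ to a generic pair with $\|\iota A\|+\|\iota W\|\le1/4$. Applying it to (5) would give $\limsup\|\iota y'_n-\mathbf 1\|\le1/3$. There would be only finitely many hits, contrary to Step 1.

**Step 3: if $\theta\in O$ is generic and $g(\theta)>0$, then $\liminf\|\Delta_t\|>0$.** For large $t$ we have $\Delta_t\ne0$, and $\|\Delta_t\|$ grows by at most a fixed factor per step. Suppose the lower limit is zero. Take late intervals on which $\|\Delta_t\|$ rises from values tending to zero to at least $g(\theta)/2$. Let $t_k$ minimize it on the $k$-th interval. A subsequence satisfies (3) with $\theta_k=\theta$, which gives a critical orbit.

The entries of $H$ satisfy no relation over $\mathbb K$. We may therefore take $H'$ with all letter columns equal to $\mathbf 1$ and all other columns zero. This contradicts the Claim.

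**Step 4: an almost generic boundary point.** The function $g$ is continuous on $O$ and vanishes near the contractive network. Suppose it does not vanish identically. By connectedness, some ball in $O$ meets both $\{g>0\}$ and the interior of $\{g=0\}$. In this ball choose $\theta^1$ in the first set and $\theta^0$ in the second, with $(\theta^0,\theta^1)$ jointly generic.

Let $P$ be the number of parameters and put $\theta^\tau=\theta^0+\tau(\theta^1-\theta^0)$. For $\tau\ne0$,

$$\mathbb Q(\theta^0,\theta^1)\subseteq\mathbb Q(\theta^0,\theta^\tau,\tau).$$

Thus $\theta^\tau$ has transcendence degree at least $P-1$, and it is generic if $\tau$ is rational.

Let $\theta^*=(A,W,H)$ be the last zero of $g$ on the segment. Choose generic points $\theta_k\to\theta^*$ beyond it. By Step 3, at $\theta_k$ we have $r_k\le\|\Delta_t\|\le2g(\theta_k)$ for all large $t$, where $r_k>0$ and $g(\theta_k)\to0$.

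For fixed $k$, these bounds permit only finitely many successive halvings of $\|\Delta_t\|$. Every sufficiently long, late stretch therefore contains an interval $[t_k,t_k+k]$ on which the inequality in (3) holds. Consequently $\theta^*$ has a critical orbit for *each* of the patterns (I), (II) and (III$_N$). There are two cases.

**Step 5: $(A,W)$ is generic.** The entries of $H$ then satisfy at most one $\mathbb K$-linear relation, up to a scalar. Set all columns of $H'$ to zero except those of $f^0$ and $f^1$.

If there is no relation, or it does not involve the column of $f^1$, set that column to $\mathbf 1$ and the column of $f^0$ to zero. Use pattern (II). Otherwise set the column of $f^0$ to $\mathbf 1$, choose the column of $f^1$ in $\mathbb K^M$ so that the relation holds, and use pattern (I). Either way $H'f_n=\mathbf 1$, contradicting the Claim.

**Step 6: $(A,W)$ is not generic.** The entries of $H$ are then algebraically independent over $\mathbb K$. Use pattern (III$_N$) with $N\ge4\Gamma(\theta^*)^2$, and let $n_1<n_2<\cdots$ be the times with $f^2=1$. Apply (5) once for each standard basis vector, placing it in the column of $f^2$ and setting the other columns to zero. The solutions form the columns of matrices $Y_n$ with

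$$Y_{n+1}=(A+WD_n)Y_n+f^2_{n+1}I.$$

Row $i$ of $Y_n$ vanishes at every hit $(n,i)$.

We have $Y_{n_{j+1}}=\Phi(n_{j+1},n_j)Y_{n_j}+I$ and $\|\Phi(n_{j+1},n_j)\|\le1/4$. For large $j$ it follows that $\|Y_{n_j}-I\|\le1/2$, so $Y_{n_j}$ is invertible. For $n_j\le n<n_{j+1}$ we have $Y_n=\Phi(n,n_j)Y_{n_j}$. Hence row $i$ of $\Phi(n,n_j)$ vanishes at every hit $(n,i)$ in this interval.

If $\delta_n=\Phi(n,n_j)\delta_{n_j}$, then $\delta_n$ vanishes in all hit coordinates, and so $S_n\delta_n=D_n\delta_n$. Induction on $n$ gives $\delta_{n_{j+1}}=\Phi(n_{j+1},n_j)\delta_{n_j}$. Thus $\delta_{n_j}\to0$, contradicting (4). ∎

### A.4 Proof of Theorem 2

#### A.4.1 Reduction to a cascade

Given $N$, call a time $t\ge1$ a *break* if $t\le N$ or $s_t\ne s_{t-N}$.

**Lemma 2.** *If an automaton has periodic memory, there are $N$ and $m$ such that every input segment containing $m$ breaks sends all states to the same state. Otherwise there are states $q\ne q'$ and distinct words $\alpha,\beta$ of equal length, each of which fixes both $q$ and $q'$.*

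*Proof.* Form the graph on ordered pairs of distinct states, with an edge labeled $\sigma$ from $(q,q')$ to $(q\cdot\sigma,q'\cdot\sigma)$ whenever these two states differ. Infinite walks correspond to words that keep states apart.

Suppose a vertex has two outgoing edges within its strongly connected component. It lies on closed walks with labels $\alpha',\beta'$ that begin with different letters. Take $\alpha=\alpha'\beta'$ and $\beta=\beta'\alpha'$. Their concatenations include words that are not eventually periodic, so the automaton lacks periodic memory.

Otherwise each component is a single cycle or has no edges, and the automaton has periodic memory. Let $N$ be a common multiple of the cycle lengths, and let $V$ be the number of vertices. A walk changes component at most $V$ times. Its breaks lie in its first $N$ positions, or at or within $N$ positions after a change. So $m=(V+1)(N+1)$ works. ∎

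Let $q^j_t$ be the state obtained from $q_0$ by reading the input from the $j$-th most recent break through time $t$. If there have been fewer than $j$ breaks, read from time $1$. Put $q^0_t=q_0$. By Lemma 2, $q^m_t$ is the true state. If $b$ is the most recent break, then

$$q^{j+1}_t=q^j_{b-1}\cdot s_b\cdots s_t. \tag{6}$$

From time $b+N|Q|$ until the next break, $q^{j+1}_t$ is periodic with period dividing $N|Q|!$. We build networks that know $q^0,q^1,\dots,q^m$ in turn.

#### A.4.2 Stable networks

Consider a PLRNN $\bar\theta$ driven through input weights by a uniformly bounded family of inputs, with uniformly bounded trajectories $\bar z$. Given $\eta>0$, call diagonal matrices $S_t$ *admissible* if their entries lie in $[0,1]$ and agree with the activation pattern wherever $|\bar z_{t,i}|\ge\eta$.

Call $\bar\theta$ *stable with rate* $\lambda_0\in(0,1)$ if, for some $\eta$ and $C\ge1$, every product of $n$ consecutive matrices $\bar A+\bar WS_t$ with admissible $S_t$ has norm at most $C\lambda_0^n$.

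Contractive networks are stable. Appending an acyclic collection of units that send no weights to the old ones preserves stability and its rate. This is because the new matrices are block triangular, with a strictly triangular new block. Widening is a special case.

**Lemma 3.** *Let $\bar\theta$ be stable with rate $\lambda_0$, let $\lambda_0<\lambda<1$, and let $\varepsilon=\|\theta-\bar\theta\|$ be small. Admissible products of length $n$ at $\theta$ are $O(\lambda^n)$, and differ from those at $\bar\theta$ by $O(\varepsilon\lambda^n)$. Moreover $z_t-\bar z_t=O(\varepsilon)$ uniformly, and $\Gamma$ is bounded near $\bar\theta$.*

*Proof.* Expand a product according to the factors in which the perturbation is used. The terms containing a perturbation have total norm at most $C[(\lambda_0+O(\varepsilon))^n-\lambda_0^n]=O(\varepsilon\lambda^n)$. Next,

$$z_{t+1}-\bar z_{t+1}=(A+WS_t)(z_t-\bar z_t)+O(\varepsilon),$$

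and the secant matrix $S_t$ is admissible while $\|z_t-\bar z_t\|<\eta$. Induction gives the uniform estimate. The activation matrices of $z$ are then admissible, which bounds $\Gamma$. ∎

#### A.4.3 The induction hypothesis

At stage $j$ the network has $A=0$, and all units not yet used have zero parameters. Some *signal units* have outputs $\phi(z_{t,i})\in\{0,1\}$, and these include an indicator for each letter. A *window function* is a function of the signal outputs over a fixed number of most recent times. Outputs at times $t\le0$ count as zero. We maintain three properties.

1. The network is stable and reaches finitely many states. No used coordinate is zero at a time $t\ge1$.
2. The state $q^j_t$ is a window function.
3. There are constants $R,n$ and a binary window function, the *tick*, with the following property. For consecutive breaks $b<b'\le\infty$, the network state has a period $\pi$ dividing $n$ on $[b+R,b')$. The ticks in this interval form exactly one residue class modulo $\pi$.

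For stage $0$, use one unit per letter, with value $+1$ on that letter and $-1$ otherwise. A tick occurs when the last $N$ letters are lexicographically least among their cyclic rotations. This network is contractive, so the segment joining it to the given initialization consists of stable networks.

Any window function that vanishes on the zero window can be supplied as an input to a unit two steps later, using acyclic additional units. Buffers with value $2\cdot(\text{previous output})-1$ hold the window. For each nonzero pattern, a detector takes the value $1-2d$, where $d$ is the Hamming distance from the window to the pattern. Its output indicates that pattern, and a linear combination of the detector outputs gives the function.

#### A.4.4 The new units

Suppose stage $j$ has rate $\lambda_0$, and fix $\lambda\in(\lambda_0,1)$. Number the automaton states $1,\dots,|Q|$. Choose a multiple $\kappa$ of $nN|Q|!$ with $\lambda^\kappa\le1/8$, and set

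$$k_q=\kappa\,(2^{|Q|+2}+2^q),\qquad L=2\max_qk_q,$$

$$c_l=\begin{cases}1/2&\text{if } l=k_q\text{ for some }q,\\ 0&\text{if } l=2k_q\text{ for some }q,\text{ or } l>L,\\ -5&\text{for all other } l\ge1.\end{cases}$$

These choices give

$$\max_q k_q\le\tfrac54\min_q k_q,\qquad 3k_q>L,\qquad c_{k_q+k_{q'}}=-5\quad(q\ne q'). \tag{7}$$

Add a unit with value $y_t$ and output $x_t=\phi(y_t)$. Put $v^1_t=x_t$, and add delay units $v^{l+1}_t=1+v^l_{t-1}$ for $1\le l<L$. The delay units are at least $1$ for $t\ge1$. Define

$$y_t=\mu+e_t+\sum_{l=1}^Lc_l\big(v^l_{t-1}-(l-1)\big). \tag{8}$$

For $t>L$ this is the recursion (2).

Put $X=|Q|+2$ and $\Theta=5L(X+L)+3$. By default the control is *off*, meaning $e_t=-\Theta$. For consecutive breaks $b<b'$, it has the following exceptions on $[b+2,b'+2)$. Let $t_0$ be the first time in this interval that is at least $b+R+L+N|Q|+2$ and has a tick at $t_0-2$. If there is none, the control stays off. Otherwise put $q=q^{j+1}_{t_0-2}$, $k=k_q$ and $t_i=t_0+ik$, and set

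- $e_{t_0}=1/2$;
- $e_{t_1}=0$;
- $e_t=0$ whenever $t\ge t_2$ and there is a tick at $t-2$.

The difference $t_2-b$ is bounded. By (6), $e_t+\Theta$ is therefore a window function at time $t-2$, and we supply it through buffers and detectors. The times in this interval when the control is not off are congruent modulo $\pi$, and they include every $t_i<b'+2$.

The path to the next stage has three segments.

1. Raise all new parameters except the feedback sum in (8) linearly from zero, ending at $\mu=-2$. The added units are acyclic, so the network is stable throughout.
2. Raise the feedback sum linearly. Here $y_t\le-3/2$ for all $t\ge1$, so the loop is inactive and the network is stable.
3. Raise $\mu$ from $-2$ to $1/2$.

By Lemma 3, only the third segment needs further analysis.

#### A.4.5 The firing pattern survives perturbation

Fix $\mu\in[-2,1/2]$ and perturb all parameters, including those of unused units, by at most $\varepsilon$. The constants below do not depend on the input, the time, or small $\varepsilon$.

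Cut the loop by treating $x_t\in[0,X]$ as an external input. The unperturbed cut network is stable with rate $\lambda_0$. The signs of its used units other than $y$ do not depend on $x$, and $y$ now has no outgoing weights. Let $y^0_t$ be the perturbed value of $y_t$ when $x\equiv0$. Lemma 3, applied to the secant matrices between the trajectories with inputs $x$ and $0$, gives

$$y_t=y^0_t+\sum_{l\ge1}\big(c_l+O(\varepsilon\lambda^l)\big)x_{t-l}. \tag{9}$$

Fix consecutive breaks $b<b'$. For $x\equiv0$, the unperturbed cut trajectory and the letters are $\pi$-periodic from a bounded time after $b$ until $b'$. There the perturbed trajectory and its shift by $\pi$ start at distance $O(\varepsilon)$, and their difference evolves by admissible products. Hence $y^0_{t+\pi}-y^0_t=O(\varepsilon\lambda^{t-b})$. Summing these differences gives a number $\nu=\mu+O(\varepsilon)$ such that

$$y^0_t=\nu+e_t+O(\varepsilon\lambda^{t-t_0}) \tag{10}$$

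whenever $t\in[t_0,b')$ and the control is not off.

*Claim.* For small $\varepsilon$, the closed-loop network has $x_t\le X$ at all times. On $[b+2,b'+2)$ the unit can fire only when the control is not off, and only at the times $t_i<b'$ or at $b',b'+1$.

We argue by induction on time. While earlier outputs are at most $X$, the choice of $\Theta$ gives $y_t<0$ whenever the control is off. In particular, the unit is silent during the $L$ steps before $t_0$.

Put $p_i=x_{t_i}$ and $r_i=p_i+|\nu|$. By (9), (10) and the induction hypothesis, at a time $t\in[t_0,b')$ when the control is not off,

$$y_t=\nu+e_t+\sum_{t_i<t}c_{t-t_i}p_i+E_t,\qquad |E_t|\le C\varepsilon\Big(\lambda^{t-t_0}+\sum_{t_i<t}\lambda^{t-t_i}p_i\Big).$$

Thus $p_0=\phi(\nu+\frac12+O(\varepsilon))$, which gives $r_0\ge1/4$ and $p_0\ge\nu/2$. We also maintain the inequalities

$$\tfrac14r_i\le r_{i+1}\le3r_i,\qquad \tfrac12\nu\le p_{i+1}\le1.01\,r_i. \tag{11}$$

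Suppose they hold for indices below $i$, and let $t_i<t\le t_{i+1}$. Since $\lambda^k\le1/8$ and $1\le4r_0$, the geometric sum gives $|E_t|\le6C\varepsilon r_i\le r_i/100$. By (7),

$$p_{i+1}=\phi\big(\nu+\tfrac12p_i+E_{t_{i+1}}\big).$$

This yields both upper bounds in (11) and the bound $p_{i+1}\ge\nu/2$. Taking a weighted average with weights $1/3$ and $2/3$ also gives

$$r_{i+1}\ge\max\Big(|\nu|,\ \frac{p_i}2-\frac{r_i}{100}\Big)\ge\frac{r_i}3-\frac{r_i}{150}\ge\frac{r_i}4.$$

Since $p_a\ge\max(0,\nu/2)$ for each pulse so far, we have

$$\nu-5p_a\le-r_a. \tag{12}$$

Now let $t_i<t<t_{i+1}$, with $t<b'$ and the control not off. Then $i\ge2$. If no earlier pulse is at a lag of positive weight, the latest pulse has weight $-5$. By (12), $y_t\le-r_i+r_i/100<0$.

Otherwise (7) shows that exactly one pulse $a$ is at such a lag, with $a\in\{i-1,i\}$. Its lag is $k_{q'}$ for some $q'\ne q$. Pulse $a-1$ is then at lag $k_q+k_{q'}$, which has weight $-5$. By (11) and (12),

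$$y_t\le(\nu-5p_{a-1})+\tfrac12p_a+\tfrac1{100}r_i\le(-1+0.505+0.09)\,r_{a-1}<0.$$

So there is no firing between pulses.

Finally, $p_0\le1+O(\varepsilon)$ and $p_{i+1}\le\frac12+\frac12p_i+O(\varepsilon)$, so $p_i\le2$. At $t=b'$ or $b'+1$, the $|Q|$ positive weights see only outputs of size at most $2$, unless the control is off. Hence $x_t\le1+|Q|+O(\varepsilon)\le X$. This proves the Claim.

#### A.4.6 The gain is bounded

Consider the linearized recursion $\dot z_t=J_{t-1}\dot z_{t-1}+\xi_t$, with $\dot z_0=0$ and arbitrary $\|\xi_t\|\le1$. A uniform bound $B$ on $\dot z_T=\sum_t\Phi(T,t)\xi_t$ implies $\Gamma\le MB$.

Let $\dot x_t=\dot y_t$ when the unit fires, and $\dot x_t=0$ otherwise. Lemma 3 for the cut network gives

$$\dot y_t=O(1)+\sum_{l\ge1}\big(c_l+O(\varepsilon\lambda^l)\big)\dot x_{t-l},\qquad \|\dot z_t\|\le C\big(1+\max_{t'<t}|\dot x_{t'}|\big).$$

Up to any finite horizon, let $U$ be the maximum of $|\dot x_t|$ over the pulse times $t_i<b'$ of all intervals. Let $U'$ be the maximum over all times.

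By the Claim, the only firings within $L$ steps before such a pulse time are at lags $k$ and $2k$. These have weights $1/2$ and $0$, so

$$U\le C+\tfrac12U+C\varepsilon U'.$$

A firing at $b'$ is preceded within $L$ steps only by such pulses. A firing at $b'+1$ can in addition be preceded by the one at $b'$. Therefore

$$U'\le C(1+U+\varepsilon U').$$

For small $\varepsilon$ these two inequalities bound $U'$ independently of the horizon and the input. So $\Gamma$ is bounded near every point of the third segment.

#### A.4.7 Completing the induction

At $\mu=1/2$, without perturbation, $y_t=1$ at every $t_i<b'+2$. At all other times $y_t\le-2$, by (7) and the choice of $\Theta$. Declare the new unit a signal unit.

The reachable set is finite and no used coordinate vanishes for $t\ge1$. Unused units have zero weights. For small $\eta$, admissible products thus equal the Jacobian products apart from the factor at time $0$, and Lemma 1(a) gives stability. This proves property 1. Property 3 holds with $x_t$ as the new tick, $k_q$ as the period, and larger constants.

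For property 2, choose a constant exceeding every possible value of $t_1-b$. If the last break is at most that far back, (6) determines $q^{j+1}_t$ from a bounded window. Otherwise the spacing of the last two pulses identifies $q$. If $t_i$ is the last pulse, periodicity gives $q^{j+1}_{t_i-2}=q$, and the letters since then determine $q^{j+1}_t$.

After stage $m$, raise the weights of acyclic buffers that hold the window needed for $q^m_t$. The resulting network reaches finitely many states, each of which determines the automaton's state. It therefore tracks the automaton. The number $M_0$ of units used depends only on the automaton.

The gain is locally bounded at every point of the path, and hence bounded on a neighborhood by compactness. Any number of unused units was allowed throughout, which proves the statement about widening. ∎

### A.5 Proof of Theorem 3

Suppose $w$ keeps $q,q'$ apart, and choose words $u,v$ leading to these states. Then $g>0$ at every network that tracks the automaton, while $g=0$ at every contractive network.

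(i) Necessity follows from Proposition 1. If the automaton has finite memory, the graph in Lemma 2 is acyclic, so its state is determined by a bounded window of letters. The networks $z_t=W\tanh(z_{t-1})+h_{s_t}$ with $\|W\|<1$ form a convex open set without cliffs. This set contains a shift register with weights $1/2$ that stores the window, and hence tracks the automaton.

(iii) Apply Theorem 1 to a sequence $w$ over the two letters that contains every finite word over them.

(ii) Sufficiency follows from Theorem 2 and Lemma 1(b). For necessity, suppose the automaton lacks periodic memory. Take $q,q',\alpha,\beta$ from Lemma 2, and let $\ell=|\alpha|$. Let $w\in\{\alpha,\beta\}^\infty$ contain every finite concatenation of these two words.

Call $t$ a *defect* if $s_t\ne s_{t-\ell}$. Define three features:

- $f^0$ indicates that there was no defect in the last $2\ell$ steps;
- $f^1=1-f^0$;
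- $f^2$ indicates a defect preceded by $2\ell$ steps without one.

Repeating $\alpha$ gives pattern (I), and repeating $\alpha\beta$ gives pattern (II). Repeating $\alpha^n\beta$ with $n\ge3$ gives pattern (III$_N$) with $N=(n+1)\ell$.

A fixed acyclic circuit of letter units, buffers and detectors supplies these features with a delay of two steps, as in A.4.3. Multiply the state of each circuit unit of depth $d\ge1$ by $\varepsilon^d$. By positive homogeneity of $\phi$, the circuit computes the same features up to scale, with all its parameters of size $O(\varepsilon)$.

Suppose a path were safe under widening. Append enough units for this circuit, and fix $\varepsilon$ so small that installing it keeps the whole path inside its cliff-free neighborhood. Small weights from the detectors to the original units realize all sufficiently small values of three additional columns of $H$. The circuit receives no input from the original units, so their Jacobian products are blocks of those of the widened network.

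The path, with these three columns zero, therefore lies in a connected open set to which Proposition 2 applies. This gives $g=0$ at its endpoint, contradicting that the endpoint tracks the automaton. ∎
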